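# The Price of Postponed Multicast: Minimax Rates for Federated Learning with Noisy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in federated learning are available only intermittently. FedSWE (Xiang et al., 2026) and its predecessors cope by *postponing the multicast*: a returning client computes first and hears from the server afterwards. We determine how fast any algorithm that communicates in this order can find an $\varepsilon$-stationary point of a smooth non-convex objective. Suppose there are $m$ clients, each computes $s$ stochastic gradients per contact, and availability averages at least $\delta\le 1/2$ over windows of $P$ rounds. Then every randomized algorithm needs

$$\Omega\left(\frac{L\Delta}{\varepsilon^2}\Big(P+\frac1{\delta\sqrt m}\Big)+\frac{L\Delta\,\sigma}{\delta\sqrt{sm}\,\varepsilon^3}+\frac{L\Delta\,\sigma^2}{\delta sm\,\varepsilon^4}\right)$$

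rounds. The $\varepsilon^{-3}$ term appears even for constant, known availability and similar clients, where ordinary minibatch SGD has no such term. It rules out linear speedup until $\sigma^2/\varepsilon^2$ is of order $sm$. If returning clients make up all their missed computation, an $\varepsilon^{-8/3}$ term remains.

When each client knows its own availability probabilities, we match both bounds with no assumption on data heterogeneity. Apart from an additive warm-up, the match is up to absolute constants for $s\ge\max\{2,\sqrt{\log m}\}$.

## 1 Introduction

Federated learning trains one model on data spread over many devices (McMahan et al., 2017). Few of these devices can be reached in a given round, and the server does not choose which. Averaging the updates of whoever appears biases the model toward the frequent participants.

One line of work addresses this by reversing the order of communication (Xiang et al., 2023, 2024, 2026). An available client updates the model it already holds, uploads the result, and only then receives the new global model. The latest such algorithm, FedSWE, also avoids making up missed local steps, and rescales the steps it does take. Its analysis gives linear speedup in the number of clients as the horizon grows, and its experiments suggest that postponement causes little slowdown.

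We ask how far such guarantees can be improved by *any* algorithm with this order of communication. Two simple guesses fail. A client's information is typically $1/\delta$ rounds old, which suggests paying $1/\delta$ rounds per gradient step. This is too pessimistic, because some clients return early. On the other hand, delay and noise contribute separate terms to the usual asynchronous bounds, which suggests that they do not interact. This is too optimistic. The early returners are few, and waiting for enough of them to average out the noise creates a new term in the rate.

Write $B=\sigma^2/(s\varepsilon^2)$. Table 1 summarizes the results.

**Table 1.** Number of rounds, divided by $L\Delta/\varepsilon^2$.

| Protocol | Rounds | Status |
|---|---|---|
| Multicast first, uniform availability, similar clients | $1+\frac{1+B}{\delta m}$ | standard upper bound |
| Postponed, $s$ gradients per contact (as in FedSWE) | $P+\frac1{\delta\sqrt m}+\big(\frac{B}{\delta^2m}\big)^{1/2}+\frac B{\delta m}$ | Theorems 1 and 2 |
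| Postponed, full catch-up | $P+\frac1{\delta\sqrt m}+\big(\frac B{\delta^2m}\big)^{1/3}+\frac Bm$ | Theorems 1 and 2 |

**Contributions.**

- In Section 4, we identify the quantity that governs the problem: how many gradients can be computed at a point within $u$ rounds of its creation.
- In Section 5, we propose FedDRE. It assigns each returning client a task according to the dyadic scale of its absence. Every party stores only $\operatorname{polylog}(m)$ vectors.
- In Section 6, we prove a lower bound for all randomized algorithms and every amount of catch-up, and show that FedDRE attains it. The lower bound uses similar clients, while the upper bound allows arbitrary ones.
- In Section 6.5, we locate the onset of linear speedup under uniform availability. It occurs after order $sm/\delta$ rounds, whereas the published bound for FedSWE certifies it only after order $(sm/\delta)^3$ rounds.

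## 2 Related Work

### 2.1 Dynamical client availability

Postponed multicast was introduced in FedPBC (Xiang et al., 2023), whose clients compute in every round. FedAWE and FedSWE (Xiang et al., 2024, 2026) compute only when available. These papers prove upper bounds and do not need the availability probabilities. MIFA (Gu et al., 2021) and FedSUM (You and Pu, 2025) multicast first and reuse stored gradients. Their rates depend on the average and maximum lengths of absences.

Existing lower bounds do not depend on the order of communication. They include those of Gu et al. (2021) and Patel et al. (2022) for zero-respecting algorithms. Dividing the query lower bound of Arjevani et al. (2023) by $\delta sm$ queries per round gives our $\varepsilon^{-4}$ term. Doing the same with the finite-sum bound of Peng et al. (2026) gives $L\Delta/(\delta s\sqrt m\,\varepsilon^2)$, which weakens as $s$ grows. Our term in $P$ uses the known device of alternating between two groups of clients (Arjevani and Shamir, 2015; Eichner et al., 2019). To our knowledge, the $\varepsilon^{-3}$ and $\varepsilon^{-8/3}$ terms and an algorithm attaining them are new.

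### 2.2 Asynchronous federated learning

The closest earlier work is that of Glasgow and Wootters (2022). They study essentially the same order of communication with exponential work times, for strongly convex finite sums. Their upper bound grows with $\sqrt m$ rather than with the mean delay $m$, and they attribute this to occasional very short delays. We build on that observation.

For non-convex stochastic problems, Cohen et al. (2021) and Attia et al. (2024) give rates in terms of the average delay and its quantiles. Tyurin and Richtárik (2023) give optimal rates for fixed computation times. Jiang et al. (2026) analyze variance reduction with delayed feedback and obtain a bound that is additive in the delay.

### 2.3 Borrowed techniques

Our hard function is a variant of the chain of Carmon et al. (2020), with the noise mechanism of Arjevani et al. (2023). We follow information through the network as in Woodworth et al. (2018). FedDRE uses nested variance reduction (Zhou et al., 2020) and client-side control variates as in SAGA (Defazio et al., 2014). Extrapolating a stale model is a known heuristic; see, for example, Ilin and Richtárik (2026). Our bound on its error is a discrete form of the inequality of Dorronsoro (1985).

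**Notations.** Norms are Euclidean and $[m]=\{1,\dots,m\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\lesssim,\gtrsim,\asymp$ hide only such constants.

## 3 Problem Formulation

A server and $m\ge2$ clients minimize $F(x)=\frac1m\sum_{i=1}^mF_i(x)$ over $\mathbb R^d$, where $F_i(x)=\mathbb E_\xi[\ell_i(x;\xi)]$. Let $\mathcal A^t$ be the set of clients available in round $t=0,\dots,T-1$. We call $t$ a *contact* of client $i$ if $i\in\mathcal A^t$. Let $\tau_i(t)$ be the last contact of $i$ before $t$, or $-1$ if there is none. We use the availability model of Xiang et al. (2026).

**Assumption 1.** The events $\{i\in\mathcal A^t\}$ are mutually independent. Their probabilities $p_i^t$ satisfy
$$\frac1P\sum_{t=nP}^{(n+1)P-1}p_i^t\ge\delta\qquad\text{for all } i\in[m] \text{ and } n\ge0.$$

**Definition 1 (Postponed multicast).** Fix integers $s\ge1$ and $0\le r\le s$. Round $t$ has three phases.

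1. Each $i\in\mathcal A^t$ makes at most $s+r(t-\tau_i(t)-1)$ adaptive queries $x\mapsto\nabla\ell_i(x;\xi)$. Each query uses a fresh sample $\xi$, independent of everything else.
2. These clients send messages to the server.
3. The server sends a message to these clients.

Memory, message length and shared randomness are unrestricted. The output $\hat x$ may depend on everything known to any party after $T$ rounds.

**Remark 1.** FedAWE and FedSWE have $r=0$. The catch-up strategy that Xiang et al. (2026, Section 5) set aside as too expensive has $r=s$. An absent client receives nothing, so $r=s$ also describes clients that compute while absent and report on return. The average of the local models at a random round is a permitted output.

## 4 Postponed Multicast May Lead to a Shortage of Fresh Gradients

Let $p_i^t\equiv\delta$, and suppose the server begins to multicast a new point in round $0$.

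**Example 1 (No catch-up).** A client needs one contact to receive the point and a second to report on it. The expected number of gradients at this point reported by round $u$ is at most
$$sm\sum_{t=1}^u\delta\big(1-(1-\delta)^t\big)\le sm\delta^2\,\frac{u(u+1)}2 .$$
Take $m=10^6$ and $\delta=10^{-3}$. A server that multicasts first collects $1000s$ gradients per round on average. Under postponement, collecting as many takes at least 45 rounds.

**Example 2 (Full catch-up).** Let $u\le1/\delta$. About $m\delta^2u^2$ clients have two contacts within $u$ rounds. These clients were absent only briefly, so each has at most $su$ queries, rather than the typical $s/\delta$.

In general, the number of such gradients is of order
$$Q(u)=sm\min\{\delta^2u^2,\delta u\}+rm\min\{\delta^2u^3,u\}=m\delta^2u\mu(s+r\mu),\qquad\mu=\min\{u,1/\delta\}.\tag{1}$$
The function $Q$ is continuous and increasing, and $Q(u)/u$ is nondecreasing. For a noise level $\sigma$ and a target accuracy $\varepsilon$, define $u_\sigma\ge0$ by
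$$Q(u_\sigma)=\sigma^2/\varepsilon^2 .$$
We will show that $u_\sigma$ is exactly what the noise costs per gradient step.

## 5 Federated Dyadic Return Estimation (FedDRE)

Under arbitrary heterogeneity, the few early returners cannot estimate $\nabla F$ by themselves. They can estimate how $\nabla F$ changed over a short stretch of the trajectory. Clients that return twice as late are four times as numerous, which is just enough to handle a stretch twice as long. FedDRE adds up such differences over all scales. It assumes $s\ge2$.

### 5.1 Equalized slots

Let $u$ be a multiple of $P$, and group the rounds into *slots* of length $2u$. Put
$$q=\tfrac13\min\{1,\delta u\},\qquad h=\max\{1,\lfloor\delta u/2\rfloor\},\qquad b=\max\{sh,ru\}.$$
Let $X$ be the number of contacts of a client in the second half of a slot. The client is *on* in that slot if $X\ge h$ and a private coin of bias $q/\mathbb P(X\ge h)$ lands heads. This is the only use of the probabilities $p_i^t$.

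An on client reports at its $h$-th contact of the second half, and then stores that round's multicast. The server sends the same message throughout a slot.

**Lemma 1 (Slots).** We have $\mathbb P(X\ge h)\ge q$. Hence clients are on independently, with probability exactly $q$ in each slot. An on client can make $b$ queries within the slot before reporting, and $mq^2b\ge Q(u)/72$.

### 5.2 Dyadic returns

Index the slots by integers $n$, and let $\Lambda=\lceil\log_2(2/q)\rceil$. For each level $l\in[\Lambda]$, define the blocks $I_{l,j}=[j2^l,(j+1)2^l)\cap\mathbb Z$. Let $S_{l,j}$ be the set of clients that are on at least once in each half of $I_{l,j}$. Since $2\le q2^\Lambda<4$, the probability of belonging to $S_{l,j}$ satisfies
$$\pi_l=\big(1-(1-q)^{2^{l-1}}\big)^2\ge q^24^l/25,\qquad\pi_\Lambda\ge1/3.\tag{2}$$

A client in $S_{l,j}$ performs *task* $(l,j)$ in its first on-slot of the second half. It uses the message stored in its previous on-slot, which lies in the first half. The block $I_{l,j}$ is the smallest dyadic block containing these two slots. So a client has at most one task per slot, and it knows at the start of the slot which task that would be. It works on the task during the slot and discards the work if it does not turn on.

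### 5.3 Forecast anchors

The server computes one iterate $x^n$ per slot, with $x^n=0$ for $n\le0$. Let $\lambda_{l,j}:\mathbb R\to\mathbb R^d$ be the affine map that has the same averages as $n\mapsto x^n$ over $I_{l,j-2}$ and over $I_{l,j-1}$. It is known when $I_{l,j}$ begins.

Let $K$ be the largest power of two with $K\le\min\{s/2,\sqrt\Lambda\}$. Cut each level-$l$ block into $K_l=\min\{K,2^l\}$ equal *cells*. For $n\in I_{l,j+2}$, define the anchor
$$y_l^n=\lambda_{l,j}(\text{first index of the level-}l\text{ cell containing }n).$$
Both $y_l^n$ and $y_{l+1}^n$ are constant on level-$l$ cells. The second anchor uses the line $\lambda_{l+1,\lfloor j/2\rfloor-1}$, and
$$I_{l+1,\lfloor j/2\rfloor-1}\ \text{ ends before }\ I_{l,j}\ \text{ begins.}\tag{3}$$
In a level-$l$ task, $\hat g_i(y)$ denotes an average of $\lfloor b/(2K_l)\rfloor$ fresh stochastic gradients of $F_i$ at $y$.

> **Algorithm 1: FedDRE.** Inputs: $u$, a step size $\eta$, and a multiple $N$ of $2^\Lambda$.
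>
> **Initialization.** Start at slot $-(\lceil3\ln(10m)\rceil+2)2^\Lambda$. Each client holds $v_i=0$.
>
> **Multicast in slot $n$.** For each $l\in[\Lambda]$, send $\lambda_{l,j}$ and $\lambda_{l,j-1}$, where $j=\lfloor n/2^l\rfloor$.
>
> **Task $(l,j)$ with $l<\Lambda$.** For each cell of $I_{l,j+2}$, report $\hat g_i(y_l^n)-\hat g_i(y_{l+1}^n)$, where $n$ lies in the cell.
>
> **Task $(\Lambda,j)$.** For each cell of $I_{\Lambda,j+2}$, report $\hat g_i(y_\Lambda^n)-v_i$. Then replace $v_i$ by the estimate $\hat g_i$ of the first cell.
>
> **Server step, for $0\le n<N$.** Put $j_l=\lfloor n/2^l\rfloor-2$. Let $D_l^n$ be the sum of the reports of task $(l,j_l)$ for the cell containing $n$, divided by $m\pi_l$. Let $\bar v^j$ be the mean of the $v_i$ at the start of $I_{\Lambda,j}$; the server tracks it from the first-cell reports. Set
> $$G^n=\bar v^{j_\Lambda}+\sum_{l=1}^\Lambda D_l^n,\qquad x^{n+1}=x^n-\eta G^n.$$
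>
> **Output.** A uniformly random iterate among $x^0,\dots,x^{N-1}$.

Every report used in $G^n$ arrives before slot $n$. A multicast contains $4\Lambda$ vectors and a report at most $K$. A client stores $O(\Lambda)$ vectors and the server $O(K\Lambda)$. Our choice of $u$ will give $\Lambda\lesssim\log m$.

## 6 Convergence Analysis

### 6.1 Assumptions

**Assumption 2.** Each $\nabla F_i$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Assumption 3.** For all $i$ and $x$, $\ \mathbb E\nabla\ell_i(x;\xi)=\nabla F_i(x)$ and $\mathbb E\|\nabla\ell_i(x;\xi)-\nabla F_i(x)\|^2\le\sigma^2$.

**Assumption 4.** For all $x$, $\ \frac1m\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\beta^2\|\nabla F(x)\|^2+\zeta^2$.

FedSWE is analyzed under Assumptions 1–4. Our hard instances satisfy all four, while FedDRE does not need Assumption 4.

An algorithm *succeeds* if $\mathbb P(\|\nabla F(\hat x)\|\le\varepsilon)\ge2/3$ on every instance satisfying Assumptions 2 and 3. Let $T^\star$ be the least $T$ such that a successful $T$-round algorithm exists for every dimension and every profile $(p_i^t)$ satisfying Assumption 1. The algorithm may depend on the profile, so a lower bound on $T^\star$ also applies when the profile is unknown.

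### 6.2 Information depth

Fix $J\in\mathbb N$ and $\theta\in(0,1]$. Odd clients *own* the odd integers in $[J]$, and even clients own the even ones. We may assume that every client uses its full budget. Attach an independent Bernoulli$(\theta)$ coin to each query.

Every party has a *depth*, initially $0$, which changes in two ways.

- A query by a client at depth $n$ raises its depth to $n+1$ if the coin is $1$ and the client owns $n+1$.
- A message raises the recipient's depth to the sender's, if the sender's is larger.

Depths depend only on the availability and the coins. Let $\mathsf d_T$ be the server's depth after $T$ rounds.

**Lemma 2 (Reduction to depth).** Let $L\Delta/\varepsilon^2\ge C$. There are $J\asymp L\Delta/\varepsilon^2$ with $J\ge4$, and $\theta$ with $\theta\sigma^2/\varepsilon^2\le C$, such that the following holds. For every $T$, every sufficiently large $d$, every profile and every algorithm, some instance satisfies Assumptions 2–4 with $\beta=4$, $\zeta=0$, and
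$$\mathbb P(\|\nabla F(\hat x)\|\le\varepsilon)\le\mathbb P(\mathsf d_T=J)+\tfrac1{10}.$$

**Lemma 3 (Growth of the depth).** If $p_i^t\equiv\delta$, then for every real $u\ge1$,
$$\mathbb P(\mathsf d_T=J)\le e^{T/u}\big(8\min\{m\delta^2u^2,\ \theta Q(u)\}\big)^{J-1}.$$

Lemma 3 is where postponement enters. To raise the depth, one client must download the current depth, return, and draw a successful coin. The proofs are in Appendix A.

### 6.3 Forecast and estimation errors

Let $E=\sum_{n=0}^{N-1}\|x^{n+1}-x^n\|^2$, and extend the iterates by $x^n=x^N$ for $n>N$. Write $z_j=y_\Lambda^{(j+2)2^\Lambda}$ for the first anchor of task $(\Lambda,j)$.

**Lemma 4 (Forecast error).** For every trajectory,

1. $\sum_{l=1}^\Lambda4^{-l}\sum_n\|y_l^n-x^n\|^2\le C(1+\Lambda/K^2)E$;
2. $\sum_n\|y_1^n-x^n\|^2\le CE$;
3. $\sum_j\big(\|z_{j+1}-z_j\|^2+\max_{n\in I_{\Lambda,j+2}}\|y_\Lambda^n-z_j\|^2\big)\le C2^\Lambda E$.

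Let $\mathcal W$ be the event that every client performs some task $(\Lambda,j)$ with $j\le-3$. By (2), $\mathbb P(\mathcal W)\ge1-m(2/3)^{3\ln(10m)}\ge9/10$.

**Lemma 5 (Estimation error).** Under Assumptions 1–3, with $A^2=C\big(1+\frac{1+\Lambda/K^2}{mq^2}\big)\ge1$,
$$\sum_{n=0}^{N-1}\mathbb E\big[\|G^n-\nabla F(x^n)\|^2\,\big|\,\mathcal W\big]\le A^2L^2\,\mathbb E[E\mid\mathcal W]+\frac{CN\sigma^2}{Q(u)}.$$

The noise term has no factor $\Lambda$, because the noise of the levels decays geometrically. The proofs are in Appendix B.

### 6.4 Main results

**Theorem 1 (Lower bound).** If $\delta\le1/2$ and $L\Delta/\varepsilon^2\ge C$, then
$$T^\star\gtrsim\frac{L\Delta}{\varepsilon^2}\Big(P+\frac1{\delta\sqrt m}+u_\sigma\Big).$$
This remains true if the instances are restricted by Assumption 4 with $\beta=4$ and $\zeta=0$. With $P$ replaced by $1$, it holds for the single profile $p_i^t\equiv\delta$.

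**Theorem 2 (Upper bound).** Let $s\ge2$. Under Assumptions 1–3, FedDRE with suitable inputs succeeds in
$$T\lesssim\frac{L\Delta}{\varepsilon^2}\Big(P+\frac{1+\sqrt{\log m}/s}{\delta\sqrt m}+u_\sigma\Big)+\Big(P+\frac1\delta+u_\sigma\Big)\log m$$
rounds.

**Corollary 1 (Minimax rate).** Let $\delta\le1/2$, $s\ge\max\{2,\sqrt{\log m}\}$ and $L\Delta/\varepsilon^2\ge C\sqrt m\log m$. Then for every $r$,
$$T^\star\asymp\frac{L\Delta}{\varepsilon^2}\Big(P+\frac1{\delta\sqrt m}+u_\sigma\Big).$$
Inverting (1) for $r=0$ and $r=s$ gives the last two rows of Table 1.

**Remark 2.** For $2\le s<\sqrt{\log m}$, the two bounds differ by a factor of at most $C\sqrt{\log m}$. Even then they match when the noise is not small, for example when $r=0$ and $B\ge\log m$.

**Remark 3 (Rate in $T$).** Let $r=0$. By Theorem 1 and Markov's inequality, the worst-case value of $\mathbb E\|\nabla F(\hat x)\|^2$ is at least a constant times
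$$\min\left\{L\Delta,\ \ \frac{L\Delta}T\Big(P+\frac1{\delta\sqrt m}\Big)+\Big(\frac{L\Delta\sigma}{\delta\sqrt{sm}\,T}\Big)^{2/3}+\Big(\frac{L\Delta\sigma^2}{\delta smT}\Big)^{1/2}\right\}.$$
This applies to FedSWE for all learning rates and every interpolation coefficient.

### 6.5 Impacts of postponement and of $r$

In this section $p_i^t\equiv\delta$ and $P=1$, with $1/m\le\delta\le1/2$. For comparison, we record the standard guarantee for multicasting first.

**Proposition 1.** Suppose the server multicasts at the start of each round, and Assumptions 2–4 hold with $\beta=4$ and $\zeta=0$. Then minibatch SGD reaches $\|\nabla F(\hat x)\|\le\varepsilon$ with probability $2/3$ in $O\big(\frac{L\Delta}{\varepsilon^2}(1+\frac{1+B}{\delta m})\big)$ rounds.

**On the price of postponement.** Take $r=0$ and $B=\delta m$, so that one round's clients supply just enough samples for one step. Multicasting first needs $O(L\Delta/\varepsilon^2)$ rounds. On the same class, every postponed algorithm needs $\Omega(\delta^{-1/2}L\Delta/\varepsilon^2)$ rounds. The loss is at least the square root of the ratio between the population and the number of clients per round.

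**On linear speedup.** Let $r=0$. By Theorem 1, the rate $L\Delta\sigma^2/(\delta sm\varepsilon^4)$ is attainable only if $\sigma^2/\varepsilon^2\gtrsim sm$. For larger populations, the noise term improves only as $\sqrt m$.

Now treat $L,\Delta,\sigma,\zeta$ as constants and let $s\ge2$. Theorems 1 and 2 place the onset of linear speedup at $T\asymp sm/\delta$. Minibatch SGD in Proposition 1 reaches it by $T\asymp\delta sm$.

For FedSWE with interpolation coefficient $k\asymp m$, Xiang et al. (2026) state the bound
$$\frac1{\sqrt{\delta smT}}+\frac{sm}{(1-\rho_k)^2T}.$$
Here $\rho_k$ is the second eigenvalue of the expected squared mixing matrix. Mixing leaves unavailable clients unchanged, so the test vector $e_1-e_2$ gives $\rho_k\ge1-\delta$. The first term therefore dominates only when $T\gtrsim(sm/\delta)^3$. For algorithms with this order of communication, the threshold can be lowered to its cube root and no further.

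**On catching up.** Full catch-up multiplies the computation by $1/\delta$. It reduces the number of rounds by the same factor only when $B\gtrsim m/\delta$. At $B=m$, where linear speedup begins for $r=0$, it saves only a factor of order $\delta^{-1/3}$.

## 7 Conclusion

We determined the minimax round complexity of non-convex federated learning with postponed multicast and noisy gradients, for every amount of catch-up. It is governed by the number of gradients that early returners can deliver. This number forces an $\varepsilon^{-3}$ or $\varepsilon^{-8/3}$ term even for similar clients, and it suffices for arbitrarily different ones.

The lower bound needs a large dimension and one fresh sample per query. The upper bound needs $s\ge2$, and it needs each client to know its own probabilities, which FedSWE does not require. We do not claim that Theorem 1 is tight when the probabilities are unknown and non-stationary.

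## Appendix A. Lower Bound (Theorem 1)

### A.1 Reduction to depth (Lemma 2)

**The chain.** Fix three $C^\infty$ functions on $\mathbb R$.

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$.
- $\Phi$ is nondecreasing, equals $0$ on $(-\infty,-2]$, is constant on $[2,\infty)$, and has $\Phi'=1$ on $[-1,1]$.
- $\chi$ takes values in $[0,1]$, equals $1$ on $[-\frac14,\frac14]$, and vanishes outside $[-\frac13,\frac13]$. We take $1-\chi$ to be the square of a smooth function, so that $(\chi')^2\le C(1-\chi)$.

For $y\in\mathbb R^J$, with the convention $y_0=1$, put
$$h_j(y)=\Psi(-y_{j-1})\Phi(-y_j)-\Psi(y_{j-1})\Phi(y_j),\qquad H=\sum_{j=1}^Jh_j,\qquad\Theta_j(y)=\prod_{k\ge j}\chi(y_k).$$
Let $\mathcal J_i$ be the set of indices owned by client $i$. Let $a_i\le3$ be $m$ divided by the number of clients with the same parity as $i$. For $\xi\sim\text{Bernoulli}(\theta)$, define
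$$f_i(y;\xi)=a_i\sum_{j\in\mathcal J_i}h_j(y)\Big[1+\Big(\frac\xi\theta-1\Big)\Theta_j(y)\Big],\qquad H_i=\mathbb Ef_i(\cdot;\xi)=a_i\sum_{j\in\mathcal J_i}h_j.$$
Then $\frac1m\sum_iH_i=H$. We use five properties.

**(a)** We have $|H|\le CJ$, $\|\nabla H_i\|\le C\sqrt J$ and $\|\nabla^2H_i\|_{\rm op}\le C$. The last bound holds because the Hessian is tridiagonal with bounded entries.

**(b)** Differentiation shows that every $\partial_kh_j$ is nonpositive and vanishes when $|y_k|>2$. Hence $\partial_kH_i$ lies between $3\partial_kH$ and $0$. This gives
$$\|\nabla H_i-\nabla H\|\le2\|\nabla H\|,\qquad|\langle\nabla H(y),y\rangle|\le2\sqrt J\,\|\nabla H(y)\|.$$

**(c)** If $|y_J|<1$, then $\|\nabla H(y)\|\ge1$. Indeed, let $j$ be the first index with $|y_j|<1$. Then $|y_{j-1}|\ge1$, so $\partial_jH\le\partial_jh_j=-1$.

**(d)** The variance of $\nabla f_i(y;\xi)$ is at most $C(1-\theta)/\theta$. The function $h_j\Theta_j$ is supported where $|y_{j-1}|\ge\frac12$ and $|y_k|\le\frac13$ for all $k\ge j$. These sets are disjoint, so at each $y$ at most one index $j$ contributes to the noise. Both $h_j$ and $\nabla h_j$ are bounded, and
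$$\|\nabla\Theta_j\|^2\le C\sum_{k\ge j}(1-\chi(y_k))\prod_{k'\ge j,\,k'\ne k}\chi(y_{k'})\le C.$$
The last sum is at most $1$ because it is the probability that exactly one of several independent events occurs.

**(e)** Let $O_n=\{y:|y_k|<\frac14\text{ for all }k>n\}$. Put $n'=n+1$ if $\xi=1$ and $n+1\in\mathcal J_i$, and $n'=n$ otherwise. Then $f_i(y;\xi)=f_i(y_{\le n'};\xi)$ on the open set $O_n$, where $y_{\le n'}$ sets the later coordinates to zero. Indeed, on $O_n$ the terms with $j\ge n+2$ vanish, and those with $j\le n$ depend only on $y_1,\dots,y_n$. The term $j=n+1$, if owned, equals $a_ih_{n+1}\xi/\theta$.

**Embedding.** Choose $R\asymp\sqrt J$ with $R\ge8\sqrt J$ and $R\ge4\sup\|\nabla H\|$. Let $\psi$ be smooth and concave, equal to the identity on $[0,1]$, and constant on $[2,\infty)$. Put $\kappa(x)=R\,\psi(\|x\|/R)\,x/\|x\|$. Then $\kappa(x)=x$ for $\|x\|\le R$, and
$$\|\kappa\|\le2R,\qquad\|D\kappa\|_{\rm op}\le1,\qquad\|D^2\kappa\|_{\rm op}\le C/R.$$
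Let $\omega(x)=\frac12(\|x\|-R/2)_+^2$, whose gradient is $1$-Lipschitz. For $U\in\mathbb R^{d\times J}$ with orthonormal columns $U_1,\dots,U_J$, define
$$\hat\ell_i(x;\xi)=f_i(U^\top\kappa(x);\xi)+\omega(x).$$
Let $\hat F_i$ and $\hat F$ be the corresponding objectives. By (a) and (d), there is an absolute constant $C_0$ such that each $\hat F_i$ is $C_0$-smooth, $\hat F(0)-\inf\hat F\le C_0J$, and the gradient variance is at most $C_0(1-\theta)/\theta$.

With $y=U^\top\kappa(x)$, we claim that
$$\|\nabla\hat F(x)\|\ge\tfrac12\|\nabla H(y)\|.\tag{4}$$
Put $v=U\nabla H(y)$ and consider three cases.

- If $\|x\|\le R/2$, then $\nabla\hat F(x)=v$.
- If $R/2<\|x\|\le R$, then $\nabla\hat F(x)-v$ is parallel to $x$. By (b), $|\langle v,x\rangle|\le2\sqrt J\|v\|\le\frac12\|v\|\|x\|$. So the component of $v$ orthogonal to $x$ has norm at least $\|v\|/2$.
- If $\|x\|>R$, then $\|\nabla\omega(x)\|\ge R/2\ge2\|v\|$, while the rest of the gradient has norm at most $\|v\|$.

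This proves (4). Together with (b), it gives $\|\nabla\hat F_i-\nabla\hat F\|\le4\|\nabla\hat F\|$.

**Hiding the columns.** Draw $U$ uniformly at random, and condition on the availability, the coins and the algorithm's random seed. All depths are then fixed.

Consider a modified run. A query by a client at depth $n$ is answered with the gradient of $x\mapsto f_i((U^\top\kappa(x))_{\le n'};\xi)+\omega(x)$, where $n'$ is the client's depth after the query. By induction, everything known to a party at depth $n$ in this run is a function of $U_1,\dots,U_n$. At the end no party is deeper than the server, so we assign depth $\mathsf d_T$ to the output.

Let $x$ be a query point or the output, at depth $n$, and let $k>n$. Given $U_1,\dots,U_n$, the column $U_k$ is uniform on the unit sphere of a subspace of dimension $d-n$. Therefore
$$\mathbb P\big(|\langle U_k,\kappa(x)\rangle|\ge\tfrac14\big)\le\frac{64R^2}{d-J}.$$
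Since $r\le s$, there are at most $smT+1$ such points. Take $d\ge J+640R^2J(smT+1)$. With probability at least $9/10$, every such point satisfies $U^\top\kappa(x)\in O_n$.

On this event, (e) shows that every modified answer equals the true answer, so the two runs coincide. If moreover $\mathsf d_T<J$, then (c) and (4) give $\|\nabla\hat F(\hat x)\|\ge\frac12$. Averaging over $U$, some fixed $U$ satisfies
$$\mathbb P\big(\|\nabla\hat F(\hat x)\|<\tfrac12\big)\le\mathbb P(\mathsf d_T=J)+\tfrac1{10}.$$

**Scaling.** Apply this to $\ell_i(x;\xi)=4\varepsilon\gamma\,\hat\ell_i(x/\gamma;\xi)$, where
$$\gamma=\frac{4C_0\varepsilon}L,\qquad J=\Big\lfloor\frac{L\Delta}{16C_0^2\varepsilon^2}\Big\rfloor,\qquad\frac1\theta=1+\frac{\sigma^2}{16C_0\varepsilon^2}.$$
Gradients are multiplied by $4\varepsilon$, so the threshold $\frac12$ becomes $2\varepsilon$. Assumptions 2–4 hold with $\beta=4$ and $\zeta=0$. ∎

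### A.2 Growth of the depth (Lemma 3)

We first record a fact that holds for every profile. No client owns two consecutive integers, so its queries raise its depth by at most one per round. At the start of a round, no client is deeper than the server. Hence the server's depth rises by at most one per round.

Suppose $\mathsf d_T=J$, and let $t_1<\dots<t_J$ be the rounds in which the server's depth rises. In round $t_j$, some client $i_j$ that owns $j$ starts at depth $j-1$ and draws a coin equal to $1$. Consecutive clients $i_j$ have opposite parity.

For $j\ge2$, nobody had depth $j-1$ before round $t_{j-1}$. So the previous contact $t_j'$ of client $i_j$ satisfies $t_{j-1}\le t_j'<t_j$. Put
$$g_j=t_j-t_j'\ge1,\qquad w_2=t_2'\ge0,\qquad w_j=t_j'-t_{j-1}\ge0\quad(j\ge3).$$
Then $\sum_{j\ge2}(w_j+g_j)=t_J<T$.

Now fix a sequence $(i_j,w_j,g_j)_{j=2}^J$ with alternating parities. It determines all the rounds $t_j'$ and $t_j$ for $j\ge2$. Let $\mathcal E_j$ be the event that $t_j'$ and $t_j$ are consecutive contacts of $i_j$, and that one of its $s+r(g_j-1)$ coins in round $t_j$ equals $1$. Then
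$$\mathbb P(\mathcal E_j)\le\delta^2(1-\delta)^{g_j-1}\min\{1,\theta(s+rg_j)\}.$$
If $i_j=i_k$ with $j<k$, then $k\ge j+2$, so $t_k'\ge t_{j+1}>t_j$. The events therefore involve disjoint sets of client–round pairs, and they are independent.

Take a union bound over all sequences, inserting the factor $\exp\big((T-\sum_j(w_j+g_j))/u\big)\ge1$. This gives $\mathbb P(\mathsf d_T=J)\le e^{T/u}Z^{J-1}$, where
$$Z=m\delta^2\sum_{w\ge0}e^{-w/u}\sum_{g\ge1}(1-\delta)^{g-1}e^{-g/u}\min\{1,\theta(s+rg)\}.$$
The sum over $w$ is at most $2u$. With $\mu=\min\{u,1/\delta\}\ge1$, we have $(1-\delta)^{g-1}e^{-g/u}\le e^{-(g-1)/\mu}$, and
$$\sum_{g\ge1}e^{-(g-1)/\mu}\le2\mu,\qquad\sum_{g\ge1}g\,e^{-(g-1)/\mu}\le4\mu^2.$$
Hence $Z\le4m\delta^2u^2$, and also $Z\le8\theta m\delta^2u\mu(s+r\mu)=8\theta Q(u)$. ∎

### A.3 Proof of Theorem 1

Take $J$ and $\theta$ from Lemma 2. No algorithm succeeds if $\mathbb P(\mathsf d_T=J)\le1/10$.

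First let $p_i^t\equiv\delta$, and put $u=c\max\{1/(\delta\sqrt m),u_\sigma\}$. Either $m\delta^2u^2=c^2$, or $\theta Q(u)\le c\,\theta Q(u_\sigma)\le cC$, because $Q(u)/u$ is nondecreasing. For a small enough $c$, the base of the power in Lemma 3 is therefore at most $e^{-2}$. If $u\ge1$ and $T\le(J-1)u$, then
$$\mathbb P(\mathsf d_T=J)\le e^{-(J-1)}\le\tfrac1{10}.$$
Also $\mathsf d_T\le T$ always. So success requires $T\gtrsim J\big(1+\frac1{\delta\sqrt m}+u_\sigma\big)$.

Next, make the odd clients available exactly in the first $\lceil P/2\rceil$ rounds of each window, and the even clients exactly in the last $\lceil P/2\rceil$. Assumption 1 holds because $\delta\le1/2$. Within a window, no contact of an odd client comes strictly after a contact of an even client. The clients $i_j$ of Section A.2 alternate in parity, so the depth rises at most twice per window. Thus $\mathsf d_T\le2\lceil T/P\rceil<J$ whenever $T\le JP/4$. The larger of the two bounds proves the theorem. ∎

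## Appendix B. Upper Bound (Theorem 2)

### B.1 Slots (Lemma 1)

Each half of a slot is a union of windows. So $X$ is a sum of independent Bernoulli variables with $\mathbb EX\ge\delta u$.

- If $\delta u<4$, then $h=1$ and $\mathbb P(X\ge1)\ge1-e^{-\delta u}\ge q$.
- If $\delta u\ge4$, then $h\le\mathbb EX/2$. The Chernoff bound gives $\mathbb P(X\ge h)\ge1-e^{-1/2}\ge1/3$.

A contact after a gap $g$ allows $s+r(g-1)\ge\max\{s,rg\}$ queries. Consider the contacts of an on client within the slot, up to and including its report. There are at least $h$ of them. Their gaps sum to at least $u$, because the report falls in the second half. So the client has at least $b$ queries.

Finally, $q=\delta\mu/3$ and $h\ge\frac14\max\{1,\delta u\}=u/(4\mu)$. Hence $b\ge u(s+r\mu)/(8\mu)$, and (1) gives $mq^2b\ge Q(u)/72$. ∎

### B.2 Forecast error (Lemma 4)

Write $\partial x^n=x^{n+1}-x^n$, and let $\|\cdot\|_2$ be the $\ell^2(\mathbb Z)$ norm of a sequence. Fix a level $l$ and put $w=2^l$. For $n\in I_{l,j+2}$, let $\tilde y^n=\lambda_{l,j}(n)$ be the forecast without rounding to cells.

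**Rounding.** The slope of $\lambda_{l,j}$ has norm at most $\frac1w\sum\|\partial x^n\|$, where the sum is over $I_{l,j-2}\cup I_{l,j-1}$. Its square is at most $\frac2w\sum\|\partial x^n\|^2$. Rounding moves the argument by at most $w/K$. Summing over all blocks gives
$$\|y_l-\tilde y\|_2^2\le4w^2E/K^2.\tag{5}$$

**Extrapolation.** The map $\mathcal R:x\mapsto\tilde y-x$ is linear and is defined for arbitrary sequences. On $I_{l,j+2}$, it depends only on the $5w$ entries indexed by $\Omega_j=I_{l,j-2}\cup\dots\cup I_{l,j+2}$.

Each $\tilde y^n$ combines two block averages with bounded coefficients. Hence
$$\sum_{n\in I_{l,j+2}}\|(\mathcal Rx)^n\|^2\le C\sum_{n\in\Omega_j}\|x^n\|^2.$$
The map $\mathcal R$ also vanishes on affine sequences. So we may first subtract the affine sequence that agrees with $x$ at the first two points of $\Omega_j$. The remainder has norm at most $5w\sum_{n\in\Omega_j}\|\partial^2x^n\|$ at each point of $\Omega_j$. Applying Cauchy–Schwarz and summing over $j$, we obtain for every sequence
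$$\|\mathcal Rx\|_2^2\le C\|x\|_2^2,\qquad\|\mathcal Rx\|_2^2\le Cw^4\|\partial^2x\|_2^2.\tag{6}$$

Let $\phi(\nu)$, for $|\nu|\le\pi$, be the Fourier transform of the finitely supported sequence $\partial x$. Let $x_{\rm hi}\in\ell^2$ have transform $\mathbf 1\{|\nu|>1/w\}\,\phi(\nu)/(e^{\mathrm i\nu}-1)$, and put $x_{\rm lo}=x-x_{\rm hi}$. Then $\partial x_{\rm lo}$ has transform $\mathbf 1\{|\nu|\le1/w\}\,\phi(\nu)$.

Apply the first bound in (6) to $x_{\rm hi}$ and the second to $x_{\rm lo}$. By Parseval's identity and $|e^{\mathrm i\nu}-1|\asymp|\nu|$,
$$w^{-2}\|\mathcal Rx\|_2^2\le C\int_{-\pi}^\pi\min\{(w\nu)^2,(w\nu)^{-2}\}\,\|\phi(\nu)\|^2\,d\nu.$$
For each $\nu$, the sum of this minimum over $w=2,4,8,\dots$ is bounded by an absolute constant. So the left sides sum to at most $CE$ over all levels. With (5), this proves claims 1 and 2.

**Top level.** Let $w=2^\Lambda$. The points $z_j$, $z_{j+1}$ and $y_\Lambda^n$ for $n\in I_{\Lambda,j+2}$ are affine combinations, with bounded coefficients, of the averages of $x$ over $I_{\Lambda,j-2}$, $I_{\Lambda,j-1}$ and $I_{\Lambda,j}$. Their mutual distances are thus at most $C\sum\|\partial x^n\|$, where the sum is over these three blocks. Cauchy–Schwarz and summation over $j$ give claim 3. ∎

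### B.3 Estimation error (Lemma 5)

All expectations in this section are conditional on $\mathcal W$. This event depends only on the availability and the private coins before slot $-2\cdot2^\Lambda$. Every block used by a step $n\ge0$ begins at or after that slot.

A level-$l$ estimate $\hat g_i$ has variance at most $\sigma_l^2:=4K_l\sigma^2/b\le4\cdot2^l\sigma^2/b$. Define
$$e_l^n=D_l^n-\nabla F(y_l^n)+\nabla F(y_{l+1}^n)\quad(l<\Lambda),\qquad e_\Lambda^n=\bar v^{j_\Lambda}+D_\Lambda^n-\nabla F(y_\Lambda^n).$$
By telescoping, $G^n-\nabla F(y_1^n)=\sum_le_l^n$.

**Orthogonality.** Condition on the history before the block $I_{l,j_l}$. The anchors of task $(l,j_l)$ are then fixed, and for $l=\Lambda$ so are the $v_i$. Clients belong to $S_{l,j_l}$ independently with probability $\pi_l$, and they use fresh samples. So $e_l^n$ has conditional mean zero and is a sum of independent contributions of the clients. By (3), the errors $e_{l'}^n$ with $l'>l$ are determined by this history. Hence
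$$\mathbb E\|G^n-\nabla F(x^n)\|^2\le2L^2\,\mathbb E\|y_1^n-x^n\|^2+2\sum_{l=1}^\Lambda\mathbb E\|e_l^n\|^2.\tag{7}$$

**Levels below $\Lambda$.** Bounding each client's variance by its second moment and using (2),
$$\mathbb E\|e_l^n\|^2\le\frac{25}{mq^24^l}\Big(L^2\,\mathbb E\|y_l^n-y_{l+1}^n\|^2+2\sigma_l^2\Big).$$
Insert $x^n$ between the two anchors and apply claim 1 of Lemma 4. Since $\sum_l4^{-l}\sigma_l^2\le4\sigma^2/b$,
$$\sum_{n=0}^{N-1}\sum_{l<\Lambda}\mathbb E\|e_l^n\|^2\le\frac C{mq^2}\Big((1+\Lambda/K^2)L^2\,\mathbb E[E]+\frac{N\sigma^2}b\Big).\tag{8}$$

**Level $\Lambda$.** Let $w=2^\Lambda$, and let $v_i^j$ be the value of $v_i$ at the start of $I_{\Lambda,j}$. Put
$$V_j=\frac1m\sum_i\mathbb E\|\nabla F_i(z_j)-v_i^j\|^2.$$
For $n\in I_{\Lambda,j+2}$, the same variance bound and $\pi_\Lambda\ge1/3$ give
$$\mathbb E\|e_\Lambda^n\|^2\le\frac3m\Big(2V_j+2L^2\,\mathbb E\|y_\Lambda^n-z_j\|^2+\sigma_\Lambda^2\Big).$$

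We have $z_j=0$ for $j\le0$. On $\mathcal W$, each $v_i^{-2}$ is therefore an estimate of $\nabla F_i(0)$, and $V_{-2}\le\sigma_\Lambda^2$. During block $j$, each $v_i$ is replaced by a fresh estimate of $\nabla F_i(z_j)$ with probability at least $1/3$, independently of the past. Young's inequality gives
$$V_{j+1}\le\tfrac54\big(\tfrac23V_j+\sigma_\Lambda^2\big)+5L^2\,\mathbb E\|z_{j+1}-z_j\|^2.$$
Summing over the $N/w$ blocks in use and applying claim 3 of Lemma 4,
$$\sum_jV_j\le C\Big(\frac Nw\sigma_\Lambda^2+L^2w\,\mathbb E[E]\Big).$$
Using claim 3 once more, together with $w<4/q$,
$$\sum_{n=0}^{N-1}\mathbb E\|e_\Lambda^n\|^2\le\frac Cm\big(L^2w^2\,\mathbb E[E]+N\sigma_\Lambda^2\big)\le\frac C{mq^2}\Big(L^2\,\mathbb E[E]+\frac{N\sigma^2}b\Big).\tag{9}$$

Sum (7) over $n$, and insert (8), (9), claim 2 of Lemma 4 and the bound $mq^2b\ge Q(u)/72$. ∎

### B.4 Proof of Theorem 2

Smoothness gives the standard inequality (Li et al., 2021)
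$$F(x^{n+1})\le F(x^n)-\frac\eta2\|\nabla F(x^n)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|x^{n+1}-x^n\|^2+\frac\eta2\|G^n-\nabla F(x^n)\|^2.$$
Choose $\eta=1/(2AL)$, so that $\frac1{2\eta}-\frac L2\ge\frac\eta2A^2L^2$. Sum over $n$ and apply Lemma 5. The net coefficient of $\mathbb E[E\mid\mathcal W]$ is nonpositive, so
$$\mathbb E\big[\|\nabla F(\hat x)\|^2\,\big|\,\mathcal W\big]\le\frac{4AL\Delta}N+\frac{C\sigma^2}{Q(u)}.$$

Let $u$ be the smallest multiple of $P$ with $u\ge\max\{1/(\delta\sqrt m),C'u_\sigma\}$, where $C'$ is a large absolute constant. Then $Q(u)\ge C'\sigma^2/\varepsilon^2$. Let $N$ be the smallest positive multiple of $2^\Lambda$ with $N\ge80AL\Delta/\varepsilon^2$. The right side above is then at most $\varepsilon^2/10$. By Markov's inequality and $\mathbb P(\mathcal W)\ge9/10$, the algorithm fails with probability at most $1/5$.

It remains to count rounds. Since $q\ge1/(3\sqrt m)$, we have $\Lambda\lesssim\log m$. Also $u/q=3\max\{u,1/\delta\}$ and $\sqrt\Lambda/K\lesssim1+\sqrt\Lambda/s$. Including the warm-up, the number of rounds is at most a constant times
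$$uA\,\frac{L\Delta}{\varepsilon^2}+\Big(u+\frac1\delta\Big)\log m.$$
If $u\ge1/\delta$, then $q=1/3$ and $A\lesssim1$. Otherwise
$$uA\lesssim u+\frac{1+\sqrt{\log m}/s}{\delta\sqrt m}.$$
Substituting $u\lesssim P+\frac1{\delta\sqrt m}+u_\sigma$ proves Theorem 2.

Under the hypotheses of Corollary 1, the warm-up is absorbed by the first term and $\sqrt{\log m}/s\le1$. The corollary then follows from Theorems 1 and 2. ∎

## Appendix C. Multicasting First (Proposition 1)

In each round, let $G=\frac1{\delta m}\sum_{i\in\mathcal A^t}\hat g_i(x)$, where $\hat g_i(x)$ averages $s$ samples at the current model $x$. Then $\mathbb EG=\nabla F(x)$. Assumption 4 with $\beta=4$ and $\zeta=0$ gives $\frac1m\sum_i\|\nabla F_i\|^2\le17\|\nabla F\|^2$. Therefore
$$\mathbb E\|G\|^2\le\Big(1+\frac{17}{\delta m}\Big)\|\nabla F(x)\|^2+\frac{B\varepsilon^2}{\delta m}.$$
Choose $\eta=c\,L^{-1}\big(1+\frac{1+B}{\delta m}\big)^{-1}$ with $c$ small. Smoothness gives
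$$\mathbb EF(x-\eta G)\le F(x)-\frac\eta2\|\nabla F(x)\|^2+\frac{\eta\varepsilon^2}{12}.$$
After $T\ge12\Delta/(\eta\varepsilon^2)$ rounds, a uniformly random iterate satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2/3$. Markov's inequality completes the proof. ∎
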